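# ON THE ORDER OF NEARLY OPTIMAL COMPENSATORS IN SEMI-INFINITE SINGLE LOOP DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

It is shown that a large class of convex frequency domain design problems in $H^\infty$ can be solved to accuracy $\varepsilon$ by compensators of order $O(\log^4(1/\varepsilon))$. The problems have one scalar, bounded design function, finitely many semialgebraic peak specifications on frequency bands which do not abut, and convex constraints on finitely many Taylor coefficients. They are assumed to be strictly feasible.

The exponent 4 is exact: one fixed problem in the class requires order $c\log^4(1/\varepsilon)$. For the same problem, expansions with poles in a fixed compact stability region require a power of $1/\varepsilon$. The upper bound follows from a theorem on the approximate satisfaction of specifications, in which the order is polynomial in the size of the specifications and independent of their numerical coefficients.

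## 0. INTRODUCTION

### 0.1. Compensator Order in Optimization-Based Design

In [Pol.1], Polak transcribed feedback design into a semi-infinite optimization problem. The structure of the compensator is chosen first, and its parameters are then adjusted until several frequency response inequalities hold. His concluding section points to the corresponding problems in $H^\infty$, where no structure is imposed, as a subject for further work.

The two formulations are linked by a basic question. How large must the compensator be for the finite dimensional problem to come within $\varepsilon$ of the best that any linear design can do? With a single rational peak specification on the whole frequency axis, an optimal compensator of finite order is normally available. With several specifications, or with specifications confined to bands, the optimal compensator need not be rational. The usual remedy is to expand the design function in a basis with preassigned poles [Pol.2, Boy.1, Sch.1]. We shall see that this can be exponentially wasteful.

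We answer the question for single loop systems. Let $\mathbb D$ be the open unit disc and $\mathbb T$ its boundary. For $Q\in H^\infty(\mathbb D)$, let $T_NQ\in\mathbb C^N$ be the vector of its first $N$ Taylor coefficients at $0$. We consider the *canonical design problem*

$$
\mathrm P:\quad \inf\{\psi^0(Q)\mid \psi^j(Q)\le0,\ j=1,\dots,m;\ \ \|Q\|_\infty\le1;\ \ T_NQ\in X\}, \tag{0.1.1}
$$

where

$$
\psi^j(Q)\triangleq\operatorname*{ess\,sup}_{\zeta\in Y_j}\varphi^j(\zeta,Q(\zeta)). \tag{0.1.2}
$$

**Assumption 0.1.**

(i) Each $Y_j$, $j=0,\dots,m$, is $\mathbb T$ or a finite union of disjoint closed arcs of positive length. No point is the initial point of one of these arcs and the terminal point of another.

(ii) Each $\varphi^j:Y_j\times\overline{\mathbb D}\to\mathbb R$ is continuous, semialgebraic, and convex in its second argument. The set $X$ is convex.

(iii) Some $\bar Q\in H^\infty$ satisfies $\|\bar Q\|_\infty<1$, $T_N\bar Q\in X$, and $\psi^j(\bar Q)<0$ for $j=1,\dots,m$. ■

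We call a rational function *stable* if it has no poles in $\overline{\mathbb D}$. Its *degree* is its number of poles on the Riemann sphere.

Under Assumption 0.1, problem P has a feasible, $\varepsilon$-optimal, stable rational solution of degree $O(\log^4(1/\varepsilon))$ (Theorem 6.1). The exponent cannot be lowered (Theorem 7.1). No assumption is made on the uniqueness or smoothness of an optimal solution, or on the number of changes in the active constraint.

### 0.2. The Origin of the Four Logarithms

We enlarge the specifications slightly and replace a given design by one that lies on the boundary of the admissible set at every frequency. Its distance from the given design varies over $O(\log(1/\varepsilon))$ orders of magnitude. The gain-phase relation contributes a second logarithm, so the new design winds around the admissible sets $O(\log^2(1/\varepsilon))$ times.

The central observation is that, by convexity, this one count bounds the number of zeros of *every* polynomial expression of bounded degree in the frequency variable and the design function. In particular, it bounds the number of obstructions to analytic continuation across the frequency axis. Each obstruction is resolved by $O(\log(1/\varepsilon))$ poles of multiplicity $O(\log(1/\varepsilon))$.

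### 0.3. Comments on Contents and Bibliographical Notes

Section 1 gives design examples and Section 2 collects the results that we quote. Sections 3 and 4 construct and analyze the boundary design. The upper bounds are proved in Sections 5 and 6, and the lower bound in Section 7.

The convex formulation of feedback design is developed in [Boy.1, Pol.2]. Duality for problems with two peak criteria is studied in [Owe.1], and band limited extremal problems in [Bar.1]. Megretski [Meg.1] showed that optimal compensators for the related mixed $H^2/H^\infty$ problem generally have infinite order. Exact order constraints lead to NP-hard problems even for scalar systems [Rat.1]. We know of no earlier polylogarithmic order bound for general problems of the form P.

Several of our tools are classical.

- The principle that optimal designs are active at all frequencies is due to Helton and Howe [Hel.1]; see also [Hel.2].
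- We construct such designs from the nonlinear Riemann–Hilbert theory of [Shn.1, For.1, Weg.1].
- Lemma 4.2 is a length–area argument of the kind used for multivalent functions [Hay.1].
- Approximation by poles clustered at *given* singularities goes back to Newman [New.1] and Gonchar [Gon.1], and was applied to conformal maps in [Gop.1]. The last step of Section 7 also follows Newman's method.

Our contribution is the uniform count of the singularities, whose number and location are not given, and the resulting exact order of growth.

## 1. DESIGN EXAMPLES

Continuous time problems are transferred to the disc by $z=(1-s)/(1+s)$. For a rational plant with one control input and one measured output, all closed loop maps are affine in a scalar Youla parameter $Q$. The compensator order exceeds the degree of $Q$ by at most a constant depending on the plant [Doy.1]. The bound $\|Q\|_\infty\le1$ represents any finite bound after scaling.

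### 1.1. Disturbance Rejection without Saturation

For a stable plant $G$, the compensator is $Q/(1-GQ)$. The scalar form of the frequency domain problem in [Pol.1, Section 1.2] is to minimize the peak of $|1-GQ|$ on a band, subject to $|Q|\le b$ on that band. If $b$ is continuous and semialgebraic, and $Q$ is also bounded outside the band, this has the form P.

### 1.2. Robust Performance

Let $S$ and $T$ be the sensitivity and complementary sensitivity, and let $W_1,W_2$ be stable rational weights. The robust performance criterion $|W_1S|+|W_2T|$ of [Doy.1] is convex and semialgebraic in $Q$. The same is true of the largest singular value of any closed loop transfer matrix.

### 1.3. Time Response Envelopes

In discrete time, with $z$ the delay operator, the first $N$ samples of a response are affine in $T_NQ$. Envelopes on these samples define a convex set $X$.

## 2. PRELIMINARY RESULTS: SEMIALGEBRAIC SETS AND HOLOMORPHIC FUNCTIONS

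### 2.1. Semialgebraic Sets

**Definition 2.1.1.** A set has *complexity* $n\ge2$ if it is defined by sign conditions on at most $n$ real polynomials of degree at most $n$. The coefficients are arbitrary. The complexity of a function is that of its graph. ■

The exponent in $n^{O(1)}$ is always an absolute constant. The following facts are standard; for (a) and (b) see [Bas.1].

**Proposition 2.1.1.** In spaces of bounded dimension:

(a) A first order formula of bounded length, involving sets of complexity $n$, defines a set of complexity $n^{O(1)}$.

(b) Any $n$ sets of complexity $n$ admit an adapted cylindrical decomposition into $n^{O(1)}$ cells of complexity $n^{O(1)}$.

(c) A continuous semialgebraic function on a compact set is Hölder continuous. ■

Consequently, the argument of a continuous, nonvanishing complex function of complexity $n$ changes by at most $n^{O(1)}$ along an arc. Indeed, the arc splits into $n^{O(1)}$ pieces on which the real and imaginary parts have constant signs.

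### 2.2. Holomorphic Functions

**Theorem 2.2.1** ([Shn.1, For.1]). Let $R:\mathbb T\times\mathbb T\to(0,\infty)$ be $C^\infty$. Then there is a function $h$, holomorphic in $\mathbb D$, smooth and zero-free on $\overline{\mathbb D}$, such that $|h(\zeta)|=R(\zeta,h(\zeta)/|h(\zeta)|)$ on $\mathbb T$. ■

**Theorem 2.2.2** (Schottky). Let $F$ be holomorphic in a disc, with $|F|\le2$ at the center. Suppose that $F$ omits a value in $[3,4]$ and a value in $[5,6]$. Then $|F|$ is bounded by an absolute constant on the concentric disc of half the radius. ■

**Proposition 2.2.1** ([Zyg.1]). Let $\tilde u$ be the conjugate function of a real function $u$ on $\mathbb T$.

(a) The mean of $\tilde u$ over an arc of length $t\le1$ has modulus at most $C\|u\|_\infty\log(2/t)$.

(b) If $u$ has bounded variation and a jump, then $\tilde u$ is essentially unbounded.

(c) $\|\tilde u\|_4\le C\|u\|_4$.

(d) If $\|u\|_\infty\le\pi/16$, then $\int e^{4|\tilde u|}\le C$. ■

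## 3. DESIGNS WHICH ARE ACTIVE AT ALL FREQUENCIES

Throughout Sections 3–5, $K\subset\mathbb T\times\overline{\mathbb D}$ is a compact semialgebraic set of complexity $n$, with fibers $K_\zeta$. We suppose that some $f_0\in H^\infty$ satisfies

$$
f_0(\zeta)\in K_\zeta\quad\text{a.e. on }\mathbb T. \tag{3.1}
$$

We fix an integer $N\ge0$ and $\delta\in(0,1/10]$, and set $L\triangleq\log((N+2)/\delta)$. Taking the convex hull in $\mathbb C^2$, we define

$$
d(z,w)\triangleq\operatorname{dist}((z,w),\operatorname{co}K),\qquad
\Omega_\zeta\triangleq\{w\mid d(\zeta,w)<\delta\}. \tag{3.2}
$$

The function $d$ is convex, 1-Lipschitz, and continuously differentiable where it is positive. By Caratheodory's theorem and Proposition 2.1.1, it has complexity $n^{O(1)}$.

By the Poisson formula, $(z,f_0(z))\in\operatorname{co}K$ for $z\in\mathbb D$. Hence $g(z)\triangleq f_0((1-\delta/2)z)$ satisfies

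$$
d(\zeta,g(\zeta))\le\delta/2,\qquad |g(\zeta)|\le1,\qquad |g'(\zeta)|\le2/\delta\qquad\forall\,\zeta\in\mathbb T. \tag{3.3}
$$

**Proposition 3.1.** There is a holomorphic function $f$, with $f'\in H^2$, such that

(a) $f(\zeta)\in\partial\Omega_\zeta$ for all $\zeta\in\mathbb T$;

(b) $f-g=z^Nh$, where $h$ is holomorphic and has no zeros in $\overline{\mathbb D}$;

(c) the argument of $f-g$ changes by at most $C(N+L^2)$ along any arc of $\mathbb T$, where $C$ is absolute.

**Proof.** Mollification gives smooth, convex, 1-Lipschitz functions $d_k\to d$, with $|d_k-d|\le\delta/4$. The convergence is $C^1$ on compact sets where $d>0$. Write the differential of $d_k$ as $\operatorname{Re}(a\,dz+b\,dw)$, so that $|a|,|b|\le1$. If $d_k(\zeta,w)=\delta$, then (3.3) and convexity give

$$
\delta/4\le|w-g(\zeta)|\le3,\qquad \operatorname{Re}\big(b\,(w-g(\zeta))\big)\ge\delta/4. \tag{3.4}
$$

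Thus the equation $d_k(\zeta,g(\zeta)+R\zeta^N\tau)=\delta$ defines a smooth positive function $R_k(\zeta,\tau)$ on $\mathbb T^2$. These functions converge uniformly to the corresponding function for $d$. Let $h_k$ be given by Theorem 2.2.1, and let $f_k=g+z^Nh_k$.

*The phase bound.* The function $d_k(z,f_k(z))$ is subharmonic and equals $\delta$ on $\mathbb T$. Its tangential derivative there is zero, and its outward derivative is nonnegative. Therefore

$$
A\triangleq\zeta(a+bf_k')\quad\text{is real and nonnegative on }\mathbb T. \tag{3.5}
$$

With $y=f_k-g$ and $\zeta=e^{i\theta}$, we obtain from (3.3)–(3.5) that

$$
\frac{d}{d\theta}\arg y=\operatorname{Re}\frac{A-\zeta(a+bg')}{b\,y}\ge-\frac{12}{\delta^2}. \tag{3.6}
$$

Write $\log h_k=u_k+iv_k$, choosing the branch whose imaginary part at the origin lies in $[-\pi,\pi]$. On $\mathbb T$ we have $|u_k|\le\log(4/\delta)$ and $dv_k/d\theta\ge-\Lambda$, where $\Lambda=N+12/\delta^2$.

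By Proposition 2.2.1(a), the mean of $v_k$ over any arc of length $1/\Lambda$ is $O(L^2)$. The value $v_k(\theta)$ is at most 1 plus its mean over $[\theta,\theta+1/\Lambda]$. It is at least $-1$ plus its mean over $[\theta-1/\Lambda,\theta]$. Hence

$$
\|v_k\|_\infty\le CL^2. \tag{3.7}
$$

*Passage to the limit.* The functions $v_k+\Lambda\theta$ are nondecreasing. By Helly's theorem, we may assume that $v_k\to v$ pointwise. Then $u_k=\log R_k(\zeta,e^{iv_k})$ converges pointwise to a bounded function $u$, and $u+iv$ is the boundary function of an element of $H^\infty$.

By Proposition 2.2.1(b), $v$ has no jumps. Monotonicity now implies that $v_k\to v$ uniformly. Thus $h_k$ converges uniformly on $\overline{\mathbb D}$ to a zero-free function $h$, and $f=g+z^Nh$ satisfies (a)–(c).

*The derivative.* In this last step the constants may depend on $\delta$, $N$ and $f$, but not on $k$. Let $\beta_k=b\zeta^N$, evaluated along the graph of $f_k$. By (3.4), $|\beta_k|\ge\delta/12$ and $\operatorname{Re}(\beta_kh_k)>0$. Hence $\beta_k$ has a continuous argument $\alpha_k$, and we may choose these to converge uniformly.

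For large $k$, $\alpha_k$ differs from one fixed trigonometric polynomial by at most $\pi/16$. By Proposition 2.2.1(d), the outer functions $E_k=\exp(-\tilde\alpha_k+i\alpha_k)$ and their reciprocals are bounded in $L^4$.

By (3.5), $\operatorname{Im}(\beta_k\zeta h_k')$ is uniformly bounded. Therefore $\operatorname{Im}(E_k\zeta h_k')$ is bounded in $L^4$. Since $E_kzh_k'$ is holomorphic and vanishes at $0$, Proposition 2.2.1(c) shows that it is bounded in $L^4$. Hence $h_k'$ is bounded in $H^2$, and $f'\in H^2$. ■

**Remark 3.1.** Since $f'\in H^2$, the function $f$ is absolutely continuous on $\mathbb T$ and Hölder continuous with exponent $1/2$ on $\overline{\mathbb D}$. No bound on the Hölder constant will be needed. We also have $|f|\le1+\delta$ on $\overline{\mathbb D}$. ■

## 4. THE SINGULARITIES OF AN ACTIVE DESIGN

Let $f$ be the function of Proposition 3.1. We first transfer the phase bound to arbitrary polynomial expressions in $z$ and $f$.

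**Lemma 4.1.** Let $D(z,w)$ be a complex polynomial of degree $n^{O(1)}$, and let $F(z)=D(z,f(z))$. Then $F$ takes each value $\eta\notin F(\mathbb T)$ at most $n^{O(1)}(N+L^2)$ times in $\mathbb D$.

**Proof.** By the argument principle, it suffices to bound the winding number of $F-\eta$ on $\mathbb T$.

Let $w_0(\zeta)$ be the point of least modulus in the nonempty, compact, convex set $\{w\mid d(\zeta,w)\le\delta/2\}$. Then $w_0(\zeta)\in\Omega_\zeta$, and $w_0$ has complexity $n^{O(1)}$. Let $a(z)$ be the leading coefficient of $D-\eta$ as a polynomial in $w$.

Parametrize $\mathbb T$ rationally. Take a cylindrical decomposition of $\mathbb T\times\mathbb C$ adapted to $\{d<\delta\}$, the graph of $w_0$, and the zero sets of $a$, of $D-\eta$ and of its $w$-derivatives. It divides $\mathbb T$ into $n^{O(1)}$ points and open arcs. On each arc, $w_0$ is continuous, $a\ne0$, and

$$
F(\zeta)-\eta=a(\zeta)\prod_i\big(f(\zeta)-e_i(\zeta)\big). \tag{4.1}
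$$

Here the $e_i$ are continuous functions of complexity $n^{O(1)}$, and none takes the value $f(\zeta)$. Each of them lies in $\Omega_\zeta$ either everywhere or nowhere on the arc. We consider the two cases on a compact subarc.

(a) Suppose that $e_i(\zeta)\in\Omega_\zeta$. Then $(f-e_i)/(f-g)$ is never a negative real number. Otherwise $f(\zeta)$ would lie between two points of the open convex set $\Omega_\zeta$. Hence the changes in $\arg(f-e_i)$ and $\arg(f-g)$ differ by at most $2\pi$. By Proposition 3.1(c), the former is $O(N+L^2)$.

(b) Suppose that $e_i(\zeta)\notin\Omega_\zeta$. Then $(f-e_i)/(w_0-e_i)$ is never a negative real number. Otherwise $e_i$ would lie on the open segment from $w_0\in\Omega_\zeta$ to $f\in\partial\Omega_\zeta$, which is contained in $\Omega_\zeta$. The function $w_0-e_i$ is semialgebraic, so the change in $\arg(f-e_i)$ is at most $n^{O(1)}$.

The change in $\arg a$ is also at most $n^{O(1)}$. These bounds do not depend on the subarc, and $F-\eta$ is continuous and nonzero on $\mathbb T$. Summing over the factors and the arcs completes the proof. ■

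Changes in the active constraint correspond to zeros on $\mathbb T$ itself. The next lemma counts these as well.

**Lemma 4.2.** Let $F\not\equiv0$ be holomorphic in $\mathbb D$ and Hölder continuous with exponent $1/2$ on $\overline{\mathbb D}$. Suppose that $F$ takes almost every complex value at most $p$ times. Then $F$ has at most $8p$ distinct zeros in $\overline{\mathbb D}$.

**Proof.** Let $x_1,\dots,x_k$ be distinct zeros. Choose disjoint closed sectors with vertices $x_i$, opening $\pi/2$ and a common small radius $s_0$, lying in $\mathbb D$ except possibly for their vertices. We may choose $s_0$ so that $|F|\ge t_0>0$ on their curved sides.

Let $H$ be the Hölder constant. For small $t>0$, put

$$
s=(t/H)^2,\qquad \lambda=\log(t_0/t),\qquad E=\{z\mid t<|F(z)|<t_0\}.
$$

On each radius of a sector, $|F|\le t$ at distance $s$ from the vertex, and $|F|\ge t_0$ at distance $s_0$. Hence $\int_s^{s_0}1_E|F'/F|\,dr\ge\lambda$. The Schwarz inequality, integration over the angle, and a change of variables give

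$$
\frac{k\pi}{2}\,\frac{\lambda^2}{\log(s_0/s)}\le\iint_E|F'/F|^2
\le p\iint_{t<|\eta|<t_0}|\eta|^{-2}=2\pi p\lambda. \tag{4.2}
$$

As $t\to0$, $\log(s_0/s)/\lambda\to2$. Therefore $k\le8p$. ■

**Proposition 4.1.** There is a set $Z\subset\overline{\mathbb D}$ of at most $n^{O(1)}(N+L^2)$ points with the following property. For $\zeta\in\mathbb T$, let

$$
\rho(\zeta)\triangleq\min\{1/2,\operatorname{dist}(\zeta,Z)\}. \tag{4.3}
$$

Then $f$ extends holomorphically to the open disc $B(\zeta,\rho(\zeta))$, and it is bounded by an absolute constant on $B(\zeta,\rho(\zeta)/2)$.

**Proof.** The set $\{(\zeta,w)\mid d(\zeta,w)=\delta\}$ has complexity $n^{O(1)}$ and empty interior in $\mathbb T\times\mathbb C$. Hence the product of those of its defining polynomials which are not identically zero on $\mathbb T\times\mathbb C$ vanishes on it. Substituting $\bar\zeta=1/\zeta$ and clearing denominators, we obtain a nonzero polynomial $P(z,w,W)$ of degree $n^{O(1)}$ such that

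$$
P(\zeta,f(\zeta),\overline{f(\zeta)})=0\qquad\forall\,\zeta\in\mathbb T. \tag{4.4}
$$

We may assume that $P$ has no repeated factors.

We associate with $P$ a nonzero polynomial $D(z,w)$. If $P$ does not involve $W$, let $D=P$. Otherwise, choose $b_1\in[3,4]$ and $b_2\in[5,6]$ so that $P(\cdot,\cdot,b_i)\not\equiv0$. Let $D$ be the product of these two polynomials, the leading coefficient of $P$ in $W$, and the discriminant of $P$ in $W$. Put $F(z)=D(z,f(z))$.

Suppose that $F\equiv0$, as must happen if $P$ does not involve $W$. Then $D$ involves $w$. Conjugating the equation $D(\zeta,f(\zeta))=0$ gives a new relation (4.4) which involves $W$ but not $w$. After repeated factors are removed, the associated $D$ is a nonzero polynomial in $z$ alone. We may therefore assume that $P$ involves $W$ and that $F\not\equiv0$.

Let $Z$ be the zero set of $F$ in $\overline{\mathbb D}$. By Remark 3.1, $F(\mathbb T)$ has zero area. Lemmas 4.1 and 4.2 therefore give the asserted bound on the cardinality of $Z$.

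Fix $\zeta$ with $\rho=\rho(\zeta)>0$. On the convex set $\overline{\mathbb D}\cap B(\zeta,\rho)$, the polynomial $W\mapsto P(z,f(z),W)$ has constant degree and simple roots. The roots are therefore single valued continuous functions of $z$, holomorphic in the interior. By (4.4) and continuity, one of them, say $S$, equals $\bar f$ on the whole arc $\mathbb T\cap B(\zeta,\rho)$.

For $|z|>1$ we have $|1/\bar z-\zeta|\le|z-\zeta|$. Hence

$$
f(z)\triangleq\overline{S(1/\bar z)} \tag{4.5}
$$

extends $f$ holomorphically to $B(\zeta,\rho)$. The extension omits $b_1$ and $b_2$. This holds in $\overline{\mathbb D}$ because $|f|\le2$ there, and outside $\overline{\mathbb D}$ because $P(z,f(z),b_i)\neq0$ wherever $S(z)$ is used. Theorem 2.2.2 completes the proof. ■

## 5. LOW ORDER DESIGNS I: SATISFYING SPECIFICATIONS

We relax the specification $K$ by $\varepsilon$ in both frequency and amplitude:

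$$
K^\varepsilon_\zeta\triangleq\operatorname{co}\Big(\bigcup_{|\zeta'-\zeta|\le\varepsilon}K_{\zeta'}\Big)+\varepsilon\overline{\mathbb D}. \tag{5.1}
$$

**Theorem 5.1.** Let $K\subset\mathbb T\times\overline{\mathbb D}$ be a compact semialgebraic set of complexity $n$, and let $f_0\in H^\infty$ satisfy (3.1). Let $N\ge0$, $\varepsilon\in(0,1/2]$ and $\ell=\log((N+2)/\varepsilon)$. Then there is a stable rational function $r$ such that

$$
r(\zeta)\in K_\zeta^\varepsilon\quad\forall\,\zeta\in\mathbb T,\qquad T_Nr=T_Nf_0,\qquad
\deg r\le n^{c}\,(N+\ell^2)\,\ell^2, \tag{5.2}
$$

where $c$ is an absolute constant.

**Proof.** Take $\delta=\varepsilon^3/(20(N+1)^2)$, so that $L=O(\ell)$. Let $f$, $Z$ and $\rho$ be as above, and let $f_\delta(z)=f((1-\delta)z)$.

*The specifications.* By the maximum principle, $d(z,f(z))\le\delta$ in $\mathbb D$. Hence, for $\zeta\in\mathbb T$, the point $(\zeta,f_\delta(\zeta))$ is within $2\delta$ of a convex combination $\sum t_i(\zeta_i,w_i)$ of points of $K$. Since

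$$
\sum t_i|\zeta-\zeta_i|^2=2\operatorname{Re}\Big(1-\bar\zeta\sum t_i\zeta_i\Big)\le4\delta,
$$

the indices with $|\zeta_i-\zeta|>\varepsilon$ have total weight at most $4\delta/\varepsilon^2<1$. Discarding them and renormalizing moves $\sum t_iw_i$ by at most $8\delta/\varepsilon^2$. Thus $f_\delta(\zeta)$ is within $2\delta+8\delta/\varepsilon^2\le\varepsilon/2$ of the convex hull in (5.1).

*The approximation.* Let $R(\theta)=(\rho(e^{i\theta})+\delta)/4$, and let $\Gamma$ be the contour $(1+R(\theta))e^{i\theta}$. The continuations in Proposition 4.1 agree on overlaps, because any nonempty intersection of two of the discs is convex and meets $\mathbb D$. Hence $f_\delta$ is holomorphic on and inside $\Gamma$, and is bounded there by an absolute constant.

Divide $\Gamma$ at the parameters $\theta_{j+1}=\theta_j+R(\theta_j)/4$, shortening the last arc if necessary. Since $R$ is Lipschitz with constant $1/4$, the number $J$ of arcs satisfies

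$$
J\le C\int_0^{2\pi}\frac{d\theta}{R(\theta)}\le C(1+\#Z)L. \tag{5.3}
$$

The $j$-th arc has length at most $R(\theta_j)/2$. Its initial point $t_j$ is at distance $R(\theta_j)$ from $\overline{\mathbb D}$. For $t$ on this arc and $z\in\overline{\mathbb D}$, it follows that

$$
\Big|\frac1{t-z}-\sum_{i=0}^{k-1}\frac{(t_j-t)^i}{(t_j-z)^{i+1}}\Big|\le\frac{2^{1-k}}{R(\theta_j)}. \tag{5.4}
$$

Substitution in the Cauchy integral for $f_\delta$ gives a stable rational function $r_0$ of degree at most $Jk$, with $\|r_0-f_\delta\|_\infty\le CJ2^{-k}$. This error is at most $\delta$ for some $k=O(L+\log n)$. By Proposition 4.1 and (5.3), $Jk\le n^{O(1)}(N+\ell^2)\ell^2$.

*The Taylor coefficients.* For $i<N$, the $i$-th coefficient of $f_\delta$ is that of $f_0$ multiplied by $[(1-\delta)(1-\delta/2)]^i$. Hence the corresponding coefficients of $r_0$ and $f_0$ differ by at most $(2N+1)\delta$.

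Add to $r_0$ the polynomial of degree less than $N$ which removes these differences. Its norm is at most $3N^2\delta$. Since $(3N^2+1)\delta<\varepsilon/2$, the resulting function $r$ satisfies (5.2). ■

**Remark 5.1.** The bound (5.2) does not depend on the coefficients of the polynomials defining $K$. Lightly damped plant poles, narrow bands and nearly coincident constraints do not affect it. ■

## 6. LOW ORDER DESIGNS II: THE OPTIMIZATION PROBLEM

We now remove the relaxation (5.1). In this section, constants depend on problem P, and $\psi^*$ denotes its optimal value.

**Theorem 6.1.** Suppose that Assumption 0.1 holds. Then there is a constant $C$ such that, for every $\varepsilon\in(0,1/2]$, problem P has a feasible, stable rational solution $r$ with

$$
\psi^0(r)\le\psi^*+\varepsilon,\qquad \deg r\le C\log^4(1/\varepsilon). \tag{6.1}
$$

If the data are invariant under complex conjugation, $r$ can be given real coefficients.

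**Proof.** It suffices to consider small $\varepsilon$. Mix an $\varepsilon/4$-optimal solution with $\bar Q$, giving $\bar Q$ a weight proportional to $\varepsilon$. For some $c_1\in(0,1]$ we obtain a function $Q_1$ with

$$
T_NQ_1\in X,\qquad \|Q_1\|_\infty\le1-c_1\varepsilon,\qquad \psi^j(Q_1)\le\gamma_j, \tag{6.2}
$$

where $\gamma_0=\psi^*+\varepsilon/2$ and $\gamma_j=-c_1\varepsilon$ for $j\ge1$.

For small $\tau>0$, let $U_j$ be the open $\tau$-neighborhood of $Y_j$ in arc length. Extend $\varphi^j$ to $U_j\times\overline{\mathbb D}$ by using the nearest point of $Y_j$. By Proposition 2.1.1(c), the extensions are Hölder continuous with some exponent $\kappa\in(0,1]$, uniformly in $\tau$.

*Widening the bands.* Choose a holomorphic function $\chi$, smooth on $\overline{\mathbb D}$, with $\operatorname{Re}\chi\ge0$ and with the following behavior on $\mathbb T$:

- $\operatorname{Re}\chi=0$ near every band endpoint;
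- $\operatorname{Im}\chi\le-2$ near every initial point;
- $\operatorname{Im}\chi\ge2$ near every terminal point.

By Assumption 0.1(i), these requirements do not conflict. To meet them, let $\operatorname{Re}\chi$ be a sum of narrow bumps of unit mass, one at distance $s$ from each endpoint, on the appropriate side. At an endpoint, its own bump contributes a term of order $1/s$ and of the desired sign to the conjugate function. The other bumps contribute $O(1)$. Thus a small $s$ suffices.

The map $\sigma(z)=ze^{-\tau\chi(z)}$ takes $\mathbb D$ into itself and moves points by $O(\tau)$. It takes the points of $U_j$ which are near an endpoint of $Y_j$ into the interior of $Y_j$, relative to $\mathbb T$. All other points of $U_j$ are at a fixed positive distance from $\mathbb T\setminus Y_j$.

Consequently, as $z\to\zeta\in U_j$, the Poisson measure at $\sigma(z)$ gives mass at least $1-O(\sqrt\tau)$ to the points of $Y_j$ within $\sqrt\tau$ of $\zeta$. By Jensen's inequality and Hölder continuity,

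$$
\varphi^j(\zeta,(Q_1\circ\sigma)(\zeta))\le\gamma_j+O(\tau^{\kappa/2})\qquad\text{a.e. on }U_j. \tag{6.3}
$$

Also, $Q_1\circ\sigma-Q_1=O(\tau)$ on $|z|\le1/2$. Adding a polynomial of norm $O(\tau)$ to $Q_1\circ\sigma$ therefore gives a function $Q_2$ with $T_NQ_2=T_NQ_1$.

*Reduction of the order.* Take $\tau=\varepsilon^{4/\kappa}$. For small $\varepsilon$, the function $Q_2$ satisfies (3.1) for the compact set

$$
K=\{(\zeta,w)\mid |w|\le1-c_1\varepsilon/2,\ \ \varphi^j(\zeta,w)\le\gamma_j+c_1\varepsilon/4\ \text{ whenever }\zeta\in U_j\}. \tag{6.4}
$$

The complexity of $K$ is bounded independently of $\varepsilon$. Apply Theorem 5.1 with tolerance $\tau/2$. The resulting $r$ has degree $O(\log^4(1/\varepsilon))$, and it satisfies $\|r\|_\infty\le1$ and $T_Nr\in X$.

For $\zeta\in Y_j$, all the frequencies used in (5.1) belong to $U_j$. Hence convexity gives

$$
\psi^j(r)\le\gamma_j+c_1\varepsilon/4+O(\tau^\kappa).
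$$

This proves feasibility and (6.1). For conjugation invariant data, replace $r$ by $\tfrac12(r(z)+\overline{r(\bar z)})$, which at most doubles the degree. ■

## 7. A DESIGN PROBLEM WHICH REQUIRES THE FOURTH POWER

It is convenient to use the upper half plane, with variable $\xi=x+iy$, and $z=(1+i\xi)/(1-i\xi)$. We write $\omega_\xi$ for harmonic measure on the real axis, viewed from $\xi$.

**Example 7.1.** Let $\mathcal L=\{q\mid |q-i|\le\sqrt2,\ |q+i|\le\sqrt2\}$. This is a lens in $\overline{\mathbb D}$ with right angled corners at $\pm1$. The function $\Psi(q)=2q/(1+q^2)$ maps it homeomorphically onto $\overline{\mathbb D}$, and conformally in the interior. Its inverse

$$
\Phi(w)=w/(1+\sqrt{1-w^2})
$$

is Hölder continuous with exponent $1/2$.

For $|x|\le1$, let $\mu(x)=1-x^2$ and $K_x=\Phi(\mu(x)\overline{\mathbb D})$. These sets are convex, by Study's theorem that a conformal map onto a convex domain takes concentric discs to convex sets. Let $W$ be the outer function with $W(i)>0$ whose modulus is $\mu$ on $(-1,1)$ and $1$ elsewhere. Consider the problem

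$$
\inf\Big\{\operatorname*{ess\,sup}_{|x|\le1}\operatorname{dist}(Q(x),K_x)\ \Big|\ Q(x)\in\mathcal L\text{ for a.e. }x\in\mathbb R,\ \ Q(i)=\Phi(W(i))\Big\}. \tag{7.1}
$$

It satisfies Assumption 0.1, with $N=1$ and $\bar Q$ the constant $\Phi(W(i))$. Its optimal value is $0$, and is attained by $Q^*=\Phi\circ W$. ■

**Theorem 7.1.** There is a $c>0$ such that, for all small $\varepsilon$, every feasible, $\varepsilon$-optimal, stable rational solution $r$ of (7.1) satisfies

$$
\deg r\ge c\log^4(1/\varepsilon). \tag{7.2}
$$

If the poles of $r$ are confined to a fixed compact subset of the open lower half plane, then $\deg r\ge c'\varepsilon^{-1/64}$, where $c'>0$ depends on that subset.

**Proof.** Put $\ell=\log(1/\varepsilon)$ and $a=1/64$.

*(a) The function $r$ is close to $Q^*$.* Let $V=\Psi\circ r$. Then $|V|\le1$, $|V|\le\mu+C\varepsilon$ on $(-1,1)$, and $V(i)=W(i)$.

Let $W_\varepsilon$ be the outer function, positive at $i$, with modulus $\mu+C\varepsilon$ on $(-1,1)$ and $1$ elsewhere. Since $\log(1+t)\le\sqrt t$ and $\mu^{-1/2}$ is integrable, $W(i)/W_\varepsilon(i)\ge1-C\sqrt\varepsilon$.

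Both $V/W_\varepsilon$ and $W/W_\varepsilon$ are bounded by 1 and take the value $W(i)/W_\varepsilon(i)$ at $i$. Each is therefore within $C\varepsilon^{1/4}$ of the constant 1 in $L^2(\omega_i)$. By the Hölder continuity of $\Phi$,

$$
\int|r-Q^*|\,d\omega_i\le C\varepsilon^{1/8}. \tag{7.3}
$$

*(b) The function $Q^*$ passes a corner many times.* On $x>1$ we have $W=e^{i\vartheta}$, where $\vartheta$ extends holomorphically to $\operatorname{Re}\xi>1$ and

$$
\vartheta'(\xi)=\frac1\pi\int_{-1}^1\frac{\log(1/\mu(t))}{(\xi-t)^2}\,dt. \tag{7.4}
$$

For $x=1+s$ with $s$ small, $\vartheta'(x)$ is comparable to $\log(1/s)/s$. Moreover,

$$
|\vartheta'(\xi)-\vartheta'(x)|\le C\vartheta'(x)\,|\xi-x|/s\qquad\text{for }|\xi-x|\le s/2.
$$

Fix a small $s_0$. Let $x_1,\dots,x_p$ be the points of $[1+\varepsilon^{a/4},1+s_0]$ at which $W=1$, and let $d_j=1/\vartheta'(x_j)$. Then $p\ge c\ell^2$ and $\varepsilon^{a/2}\le d_j\le1$. For $|\xi-x_j|\le d_j$, the difference $\vartheta(\xi)-\vartheta(x_j)$ equals $(\xi-x_j)/d_j$ with relative error at most $1/10$.

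Let $E_\pm=\{x>1\mid\pm\operatorname{Im}W(x)>0\}$. It follows that the intervals $I_j=[x_j-d_j,x_j+d_j]$ are disjoint. The right half of each lies in $E_+$, and the left half in $E_-$. Hence, for $\xi=x_j+iy$ with $0<y\le d_j/4$,

$$
\omega_\xi(E_\pm)\ge1/4,\qquad |1-W(\xi)^2|\ge cy. \tag{7.5}
$$

*(c) The poles of $r$ must cluster at every $x_j$.* Let $B$ be the Blaschke product whose zeros are the reflections of the poles of $r$. Then $\deg B=\deg r$, and $B\bar r$ is the boundary function of some $H\in H^\infty$ with $|H|\le1$.

On $E_\pm$, the values of $Q^*$ lie on the circle $|q\pm i|=\sqrt2$. There $\bar q=S_\pm(q)$, where

$$
S_\pm(q)\triangleq\pm i+\frac2{q\pm i}.
$$

Both functions are bounded on $\mathcal L$, and $|S_+-S_-|=2|1-\Psi^2|^{1/2}$. Thus $G_\pm=B\,S_\pm(Q^*)-H$ are uniformly bounded holomorphic functions, and $|G_\pm|=|Q^*-r|$ on $E_\pm$.

Let $\xi=x_j+iy$, with $\varepsilon^a\le y\le d_j/4$. Since $\omega_\xi\le(C/y)\,\omega_i$, (7.3) gives $\int_{E_\pm}|G_\pm|\,d\omega_\xi\le C\varepsilon^{1/16}$. By the subharmonicity of $\log|G_\pm|$, Jensen's inequality and (7.5), we obtain $|G_\pm(\xi)|\le C\varepsilon^a$. Subtracting the two functions and using (7.5) again yields

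$$
|B(x_j+iy)|\le C\varepsilon^{a/2}\qquad\text{for }\varepsilon^a\le y\le d_j/4. \tag{7.6}
$$

Since $d_j\ge\varepsilon^{a/2}$, it follows that

$$
\sum_{j=1}^p\int_0^{d_j/4}\log\frac1{|B(x_j+iy)|}\,\frac{dy}y\ \ge\ p\,(a\ell/2-C)^2\ \ge\ c\ell^4. \tag{7.7}
$$

*(d) Each pole contributes a bounded amount to (7.7).* A Blaschke factor $b$ with zero $\nu=\alpha+i\beta$ satisfies

$$
\log\frac1{|b(x+iy)|}=\frac12\log\Big(1+\frac{4\beta y}{(x-\alpha)^2+(y-\beta)^2}\Big). \tag{7.8}
$$

At most one index $j$ has $|\nu-x_j|<d_j/2$. Its contribution is at most

$$
\int_0^\infty\log\Big|\frac{y+\beta}{y-\beta}\Big|\,\frac{dy}{y}=\frac{\pi^2}2.
$$

For every other index, the denominator in (7.8) is at least $|\nu-x_j|^2/4$ when $y\le d_j/4$. The contribution of that index is therefore at most

$$
2\beta d_j/|\nu-x_j|^2\le C\,\omega_\nu(I_j).
$$

Because the $I_j$ are disjoint, these terms have a bounded sum. Hence the left side of (7.7) is at most $C\deg r$, which proves (7.2).

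Finally, suppose that the poles lie in a fixed compact subset of the lower half plane. Then (7.8) is $O(y)$ for small $y$, uniformly over the factors. Taking $y=\varepsilon^a$ in (7.6) gives $\deg r\ge c'\varepsilon^{-a}$. ■

## 8. CONCLUSION

For single loop problems satisfying Assumption 0.1, the order needed to approach the limit of performance grows, in the worst case, exactly as the fourth power of the number of correct digits. The restriction to compensators of finite order in [Pol.1] therefore costs little, provided that the poles are free to move. Theorem 7.1 shows that this proviso is essential.

Our results concern the order of a compensator, and we have not bounded the work needed to compute it. We have not treated integral criteria such as $H^2$ norms, or envelopes on continuous time responses. The case of a matrix design function also remains open, since Lemma 4.1 uses the topology of the plane.
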